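# When Do Fewer Results Answer More Queries? Relational Algebra Plans over Finite Result-Bounded Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A result-bounded access method returns at most $k$ of the tuples that match a call. Amarilli and Benedikt showed that, when infinite instances are allowed, raising or removing such a bound never makes a query unanswerable by relational algebra plans. They conjectured that this remains true on finite instances. We refute the conjecture and determine exactly how far it fails.

We vary the bound $k$ of one method, and ask when a Boolean conjunctive query has a plan that is correct on all finite instances. With tuple-generating dependencies and a single key as constraints, the sets of bounds that arise are exactly the $\Sigma^0_2$ sets, and answerability without a bound can be prescribed independently. For instance, a query can be answerable exactly when the bound is prime, or for every bound but not without one. The impossibility proofs hold even if the retrieved data is processed in fixed-point logic with counting.

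We then show that the key is necessary. Under equality-free first-order constraints, a query that is answerable on finite instances for some result bounds has a single plan that works for all bounds, and also without bounds. Throughout, queries, constraints and plans are constant-free, and plans compare values only for equality.

## 1 Introduction

Most Web services cap the number of tuples that one call may return. The cap is chosen by the provider, who may change it.

**Example 1.1.** A catalogue exposes a relation $\mathsf{Offer}(\mathit{product},\mathit{seller})$ through a method that takes a product and returns at most 100 offers. A client has a plan that answers its query correctly, whichever offers come back. The provider now raises the limit to 101, or removes it. Can the query still be answered?

It is tempting to say that the client can discard the surplus tuples. But relational algebra cannot select 100 out of 101 indistinguishable tuples.

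Amarilli and Benedikt [2, 3], who introduced result-bounded methods, nevertheless give a positive answer. For any first-order constraints, a query with a relational algebra plan (*RA-plan*) also has one that relies only on receiving *at least* the promised number of tuples. They call this *elimination of result upper bounds*. Their proof rests on interpolation [6], so it concerns plans that are correct on infinite instances too. In [2, Appendix I], they conjecture that their results on RA-plans also hold when only finite instances count.

We show that elimination of upper bounds fails on finite instances. The reason is that a truncated answer breaks symmetries that a complete answer preserves.

**Example 1.2.** Each cell of an $n\times n$ grid holds two opaque tokens. For each row and column, the database lists the legal ways to pick one token in each of its cells. We ask whether some choice of tokens is legal for all rows and columns. The database also stores every $n\times n$ Boolean matrix. A plan can quantify over these matrices, but nothing tells it which token of a cell stands for 0.

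Suppose that a method lists the tokens of a given cell. With result bound 1, the plan can take the returned token as 0, and test whether some matrix describes a solution. Its answer does not depend on which tokens were returned. With result bound 2, both tokens come back and this plan is lost.

To measure the phenomenon, we fix a query and a schema, and let the bound of one method range over $\{1,2,\ldots\}\cup\{\infty\}$, where $\infty$ means no bound. The *spectrum* is the set of values for which some RA-plan answers the query on all finite instances. The conjecture implies that spectra are upward closed. By their definition, spectra lie in the class $\Sigma^0_2$ of the arithmetical hierarchy, which includes all decidable sets.

Our main result (Theorem 3.1) is that *there is no other restriction*. This holds already for Boolean conjunctive queries, under tuple-generating dependencies (TGDs) and one key. Table 1 gives a summary.

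Our first step (Section 3) refines Example 1.2. For each $m$, we build instances on which bound $m$ is useless, while any other fixed finite bound suffices once the instances are large.

Our second step (Section 4) turns these instances into a schema with dependencies. Dependencies are preserved by products, so they cannot single out the intended instances. We arrange for products to be the only other non-empty finite models, and for the plan to recover their factors.

Third (Section 5), we show that the key cannot be dropped. For equality-free constraints, and so for all TGDs, upper bounds can be eliminated on finite instances, and their values are irrelevant (Theorem 5.1). In place of interpolation, the proof builds finite copies of the data on which the choices of the service reveal nothing useful.

**Table 1.** Sets of bounds for which a Boolean conjunctive query has an RA-plan.

| Constraints | All instances [2] | Finite instances |
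|---|---|---|
| Equality-free FO, e.g., TGDs | $\emptyset$, $\{\infty\}$, or everything | The same (Corollary 5.2) |
| TGDs and one key | Upward closed | Exactly the $\Sigma^0_2$ sets (Theorem 3.1) |
| FO | Upward closed | Exactly the $\Sigma^0_2$ sets (Theorem 3.1) |

**Related work.** Besides [2, 3], the closest work is Otto's theorem that a choice operator, used invariantly, strengthens first-order logic on finite structures [20]. It follows Gurevich's example for order-invariance (see [1]), and both store a power set in the data. A method with bound 1 is a choice function, so the idea behind Example 1.2 comes from these works. What we add is the exact dependence on the value of the bound, its realization by dependencies, and the collapse for equality-free constraints.

The conjecture of [2] also covers the equivalence of answerability and determinacy. That part is not our subject: determinacy and first-order rewritability are known to differ on finite instances already for views [18] (see also [13]), with no result bounds involved.

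Our grids are a variant of the Cai–Fürer–Immerman construction [7] over cyclic groups [5]. Choice has been used to solve such instances in fixed-point logic [12]. The passage from first-order sentences to identities adapts McKenzie's discriminator technique [17]. Section 5 follows the method of upgrading logical equivalences through finite covers [21], applied to equality-free logic [8]. It uses extension axioms [11], an analysis of term algebras in the style of Mal'cev [16], and digraphs constructed in [4] from a theorem of Haight [14].

## 2 Preliminaries

**Data, queries and constraints.** We write $[n]$ for $\{1,\ldots,n\}$. An *instance* $I$ is a set of facts over a finite relational signature, and $\mathsf{Adom}(I)$ is the set of its values. On instances, the quantifiers of first-order logic (FO) range over $\mathsf{Adom}(I)$. All conjunctive queries (CQs) are Boolean. Queries, constraints and plans contain no constants.

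A *TGD* is a sentence $\forall\vec x\,(\alpha(\vec x)\to\exists\vec y\,\beta(\vec x,\vec y))$, where $\alpha$ and $\beta$ are conjunctions of relational atoms. A *key* on a binary relation $R$ is the functional dependency $R(x,y)\wedge R(x,y')\to y=y'$. A formula is *equality-free* if it does not use the symbol $=$. In particular, CQs and TGDs are equality-free.

**Access model.** We use the model of [2]. A *schema* has a signature, finitely many FO constraints, and finitely many *methods*. A method specifies a relation and its *input positions*, which we write first. The other positions are *output positions*.

An *access* gives a method a *binding* of its input positions. If $T$ is the set of tuples matching the binding, then the *valid outputs* are:

- only $T$, if the method is unbounded;
- the subsets of $T$ of size exactly $\min(k,|T|)$, if it has *result bound* $k$;
- the subsets of $T$ of size at least $\min(k,|T|)$, if it has *result lower bound* $k$.

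A *valid access selection* $\sigma$ on $I$ assigns a valid output to every access.

**Plans.** An *RA-plan* is a finite sequence of commands that fill temporary tables. A middleware command evaluates a relational algebra expression, or equivalently an FO formula, on earlier tables. An access command evaluates such an expression, calls a method on each resulting binding, and stores the union of the outputs. A final nullary table holds the answer.

The *trace* of $(I,\sigma)$ is the instance that has, for each method $\mathsf{mt}$, a relation holding all tuples that $\sigma$ returns for $\mathsf{mt}$ on any binding. Every returned tuple contains its binding, so an access command is a join with the trace. Hence *the answer of a fixed RA-plan is given by an FO sentence on the trace*.

**Answerability and spectra.** A CQ $Q$ is *finitely RA-answerable* if some RA-plan returns $Q(I)$ for every finite $I$ satisfying the constraints and every valid access selection on $I$.

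A *paged schema* $\mathsf{Sch}$ is a schema with only unbounded methods, one of which is distinguished. We obtain $\mathsf{Sch}[k]$ by giving that method result bound $k$, and we let $\mathsf{Sch}[\infty]=\mathsf{Sch}$. The *spectrum* of $Q$ over $\mathsf{Sch}$ is
$$\{k\in\mathbb N_{>0}\cup\{\infty\}\mid Q\text{ is finitely RA-answerable in }\mathsf{Sch}[k]\}.$$

We say that $K\subseteq\mathbb N_{>0}\cup\{\infty\}$ is $\Sigma^0_2$ if there is a decidable predicate $P$ such that, for finite $m$, we have $m\in K$ iff $\exists a\,\forall b\,P(m,a,b)$. There is no condition on whether $\infty\in K$.

**Games.** We write $A\equiv_q B$ if $A$ and $B$ agree on all FO sentences of quantifier rank at most $q$. For relational structures, this means that Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game.

We write $C^p_{\infty\omega}$ for infinitary logic with counting quantifiers and $p$ variables, and $C^\omega_{\infty\omega}$ for the union of these logics. On finite structures, it contains FO and fixed-point logic with counting [19].

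In each round of the *bijective $p$-pebble game*, Spoiler lifts one of $p$ pairs of pebbles, and Duplicator gives a bijection between the two structures. Spoiler then places the pair on an element and its image. If Duplicator can maintain a partial isomorphism forever, then the structures agree on $C^p_{\infty\omega}$ [15].

## 3 Breaking Symmetry with Result Bounds

We can now state our main result.

**Theorem 3.1.** *For $K\subseteq\mathbb N_{>0}\cup\{\infty\}$, the following are equivalent:*

1. *$K$ is $\Sigma^0_2$;*
2. *$K$ is the spectrum of a CQ over a paged schema whose constraints are TGDs and one key on a binary relation;*
3. *$K$ is the spectrum of a CQ over a paged schema with FO constraints.*

*In (2), we can further ensure that, for each $k\notin K$, no sentence of $C^\omega_{\infty\omega}$ computes the query from the traces of finite instances of $\mathsf{Sch}[k]$.*

Taking $K=\mathbb N_{>0}$ already refutes elimination of upper bounds on finite instances:

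**Corollary 3.2.** *Under TGDs and one key, a CQ can be finitely RA-answerable for every result bound on a method, but not when that method returns all matching tuples.*

The implication from (2) to (3) is immediate. For (3) to (1), a finite $k$ is in the spectrum iff there exists a plan that is correct for all finite instances and selections, and correctness on one of these is decidable.

This section and the next prove that (1) implies (2). Fix $K$ and its predicate $P$, and let
$$W:=\{(m,n)\in\mathbb N_{>0}^2\mid m=n\ \text{ or }\ \forall a\le n\ \exists b\ \neg P(m,a,b)\}.$$
This set is recursively enumerable. If $m\in K$, then $(m,n)\in W$ for only finitely many $n$. If $m\notin K$, then $(m,n)\in W$ for all $n$.

**Grid instances.** Let $m,n\ge1$ and $t\in\{0,1\}$. Put $N:=2m\cdot n!$ and $U:=\mathbb Z_N\sqcup\mathbb Z_m$. The group $\mathbb Z_N$ acts on both parts of $U$ by translation, written $a+u$.

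The instance $\mathsf{Grid}(m,n,t)$ has the following disjoint kinds of elements:

- the *cells* $c\in[n]^2$, and the $2n$ *lines*, namely, the rows and columns;
- the *items* $(c,u)$ for a cell $c$ and $u\in U$, called *residues* when $u\in\mathbb Z_m$;
- the *fillings* $(\ell,\alpha)$, where $\alpha$ maps the cells of line $\ell$ to $\mathbb Z_N$, with sum $t$ if $\ell$ is column 1, and sum $0$ otherwise;
- the *patterns* $\lambda$, which map each cell to a non-empty subset of $U$.

Its facts are:

- $\mathsf{Item}(c,(c,u))$ for every item;
- $\mathsf{Fill}(\ell,(\ell,\alpha))$ for every filling;
- $\mathsf{Uses}((\ell,\alpha),c,(c,\alpha(c)))$ for every filling and every cell $c$ of its line;
- $\mathsf{Pat}(\lambda,(c,a),(c,a+u))$ for every pattern $\lambda$, cell $c$, $a\in\mathbb Z_N$ and $u\in\lambda(c)$;
- $\mathsf{List}(c,(c,u))$ for every item;
- $\mathsf{List}(c,c)$ for every cell, but only if $\infty\in K$ and $t=1$.

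The task will be to decide whether $t=0$. The first four relations will be fully available, while $\mathsf{List}$ will be available only through the distinguished method.

A *$k$-selection* is a relation $\mathsf{Sel}\subseteq\mathsf{List}$ that keeps exactly $k$ tuples for each cell, or all of them if there are fewer than $k$. Given $\mathsf{Sel}$, the *observed grid* is $\mathsf{Grid}(m,n,t)$ with $\mathsf{List}$ replaced by $\mathsf{Sel}$.

**Useful bounds.** The residues of a cell form a translation-invariant set of size $m$. The next lemma exploits the fact that no small non-empty set of another size is invariant.

**Lemma 3.3.** *For every $k\in K$, there is an FO sentence $\psi_k$ with the following property. For all $(m,n)\in W$, all $t\in\{0,1\}$ and all $k$-selections, the observed grid satisfies $\psi_k$ iff $t=0$.*

*Proof.* For $k=\infty$, take $\neg\exists c\,\mathsf{Sel}(c,c)$. For finite $k$, choose $n_0\ge k$ such that $(k,n)\notin W$ for all $n>n_0$. By counting lines, an FO sentence can distinguish the cases $n=1,\ldots,n=n_0$ and $n>n_0$.

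For each $n\le n_0$, we assert that there are $2n$ fillings, one per line, such that the row and column of each cell use the same item for it. If $t=0$, the zero fillings are witnesses. If $t=1$, there are no witnesses, because summing by rows and by columns would give $0=1$ in $\mathbb Z_N$.

For $n>n_0$, we have $m\ne k$ and $k\le n$. We assert that $\neg\exists c\,\mathsf{Sel}(c,c)$, and that there is $\lambda$ such that every line has a filling $g$ satisfying
$$\forall c\,v\,w\ \bigl(\mathsf{Uses}(g,c,v)\to(\mathsf{Pat}(\lambda,v,w)\leftrightarrow\mathsf{Sel}(c,w))\bigr).$$
Let $S_c:=\{u\in U\mid\mathsf{Sel}(c,(c,u))\}$. If $t=0$, the assertion holds with $\lambda(c):=S_c$ and the zero fillings.

Suppose that it holds with $t=1$. Since no tuple $(c,c)$ is selected and $|U|>k$, every $S_c$ has exactly $k$ elements. In particular, $\lambda$ occurs in the first position of $\mathsf{Pat}$, so it is a pattern. Let $a_c$ and $a'_c$ be the entries at $c$ of the witnessing fillings of its row and column. Then
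$$a_c+\lambda(c)=S_c=a'_c+\lambda(c),$$
so $d_c:=a'_c-a_c$ satisfies $d_c+S_c=S_c$.

Let $\delta:=2m$ if $k>m$, and $\delta:=m/\gcd(k,m)$ if $k<m$. In both cases, $\delta>1$ and $\delta$ divides $2m$, hence $N$. We claim that $\delta$ divides every $d_c$.

- If $S_c$ meets $\mathbb Z_N$, then it contains a coset of the subgroup generated by $d_c$. So $d_c$ has order at most $k\le n$. Thus $n!\,d_c=0$ in $\mathbb Z_N$, which means that $2m$ divides $d_c$.
- Otherwise $S_c\subseteq\mathbb Z_m$, so $k<m$. Now $S_c$ is a union of cosets of the subgroup of $\mathbb Z_m$ generated by $d_c$. The order of this subgroup therefore divides $k$. So $m$ divides $kd_c$, and $\delta$ divides $d_c$.

But $\sum_c d_c=1$ in $\mathbb Z_N$, a contradiction. ∎

**Useless bounds.** If the selection is translation-invariant, then the two values of $t$ are hard to distinguish.

**Lemma 3.4.** *Let $n>p$. Let $\mathsf{Sel}$ be either all of $\mathsf{Item}$ or its restriction to residues, with the same choice for $t=0$ and $t=1$. Then Duplicator wins the bijective $p$-pebble game on the two observed grids.*

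*Proof.* Say that $\gamma:[n]^2\to\mathbb Z_N$ has *defect $j$* if its rows sum to $0$ and each column $i$ sums to $\mathbf 1_{i=1}-\mathbf 1_{i=j}$. Let $h_\gamma$ fix cells, lines and patterns, and map
$$(c,u)\mapsto(c,\gamma(c)+u),\qquad(\ell,\alpha)\mapsto(\ell,\alpha+\gamma|_\ell).$$
After deleting the fillings of column $j$ on both sides, $h_\gamma$ is an isomorphism from the observed grid for $t=0$ to the one for $t=1$.

A filling *touches* its line, and an item touches the row and column of its cell. Other elements touch nothing. Duplicator maintains the following invariant: the pebbles agree with $h_\gamma$ for some $\gamma$ whose defect $j$ is a column that no pebbled element touches. Initially $\gamma=0$ and $j=1$.

When Spoiler lifts a pair, at most $p-1$ pairs remain. So there are an untouched row $i$ and an untouched column $j'\ne j$. Obtain $\gamma'$ from $\gamma$ by adding $1$ at $(i,j)$ and subtracting $1$ at $(i,j')$. Then $\gamma'$ has defect $j'$, and $h_{\gamma'}$ agrees with $h_\gamma$ on the pebbled elements.

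Duplicator plays $h_{\gamma'}$ on the elements that touch column $j$, and $h_\gamma$ on the others. Each of these two parts is mapped bijectively to its counterpart. If Spoiler picks an element that touches column $j$, then it does not touch column $j'$, and the invariant holds with $\gamma'$. Otherwise it still holds with $\gamma$. ∎

## 4 Reducing to Dependencies

We now build the schema of Theorem 3.1. We first encode grids in finite fields with extra operations. We then axiomatize the products of these fields by identities, and finally express the identities as dependencies.

**Encoding grids in fields.** Consider functional signatures that include the ring operations $+,-,\cdot,0,1$, a nullary operation $\mathsf{tw}$, and an operation $\chi_R$ of the same arity as $R$ for each of the five grid relations $R$. An algebra $F$ in such a signature defines the instance
$$\mathsf{Inst}(F):=\{R(\vec a)\mid\chi_R(\vec a)=1\}.$$
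We say that $F$ *encodes* $\mathsf{Grid}(m,n,t)$ if $\mathsf{Inst}(F)$ is isomorphic to it, $\mathsf{tw}=t$, and $0,1$ are distinct elements outside $\mathsf{Adom}(\mathsf{Inst}(F))$.

**Lemma 4.1.** *There are a finite signature of this kind and a quantifier-free formula $\theta(\vec x)$ with the following properties. Call a finite field expanded to a model of $\forall\vec x\,\theta$ a* grid field*. Then every grid field encodes some $\mathsf{Grid}(m,n,t)$ with $(m,n)\in W$, and each of these grids is encoded by some grid field.*

*Proof.* Fix a machine that enumerates explicit descriptions of the pairs $(\mathsf{Grid}(m,n,t),t)$ with $(m,n)\in W$. Consider the finite structures $(D;0,1,\mathsf{tw},(\chi_R)_R)$ that encode a grid output within $|D|$ steps. This class is closed under isomorphism and is in NP.

By Fagin's theorem [10], every such class is defined by an existential second-order sentence. Skolemize its first-order part, and replace each quantified relation $S(\vec x)$ by $\chi_S(\vec x)=1$ for a new operation $\chi_S$. This gives a sentence $\forall\vec x\,\theta$ with the first property.

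For the second property, each grid is encoded by a member of the class on every sufficiently large domain. Take a domain of prime size. As $\theta$ does not mention $+,-,\cdot$, any field structure with the given $0$ and $1$ will do. ∎

**Identities.** Add a unary operation $x\mapsto x^\dagger$, and abbreviate $x\cdot x^\dagger$ by $\|x\|$. Translate quantifier-free formulas into terms by
$$(u=u')^\sharp:=1-\|u-u'\|,\qquad(\neg\alpha)^\sharp:=1-\alpha^\sharp,\qquad(\alpha\wedge\beta)^\sharp:=\alpha^\sharp\beta^\sharp.$$
Let $\mathcal E$ consist of the following identities:

- **(E1)** the axioms of commutative rings with unit, and $x\,\|x\|=x$;
- **(E2)** $\|z\|\,f(x_1,\ldots,x_r)=\|z\|\,f(\|z\|x_1,\ldots,\|z\|x_r)$ for each non-ring operation $f$ of Lemma 4.1;
- **(E3)** $\theta^\sharp=1$.

**Lemma 4.2.** *Every grid field expands to a model of $\mathcal E$. Conversely, if we forget $\dagger$, every finite model of $\mathcal E$ is isomorphic to a product of zero or more grid fields.*

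*Proof.* In a grid field, let $0^\dagger:=0$ and $x^\dagger:=x^{-1}$ otherwise. Then $\|x\|$ is $0$ for $x=0$ and $1$ otherwise. So $\alpha^\sharp$ is the truth value of $\alpha$, and all the identities hold.

In a finite model of $\mathcal E$, the equation $x^2=0$ implies $x=x^2x^\dagger=0$. Hence the ring has no nonzero nilpotents. Being finite and commutative, it is a product of fields $F_1\times\cdots\times F_l$.

By (E1), the $i$-th coordinate of $\|x\|$ is $0$ if $x_i=0$, and $1$ otherwise. Let $e_i$ have coordinate $1$ at $i$ and $0$ elsewhere. Taking $z=e_i$ in (E2) shows that the $i$-th coordinate of $f(\vec x)$ depends only on the $i$-th coordinates of $\vec x$. So the operations of Lemma 4.1 act coordinatewise. The $i$-th coordinate of $\theta^\sharp$ is then the truth value of $\theta$ in $F_i$, so (E3) makes each $F_i$ a grid field. ∎

**The schema.** The signature has a binary relation $\mathsf{Eq}$, a relation $G_f$ for the graph of each operation $f$, a binary relation $\mathsf{Le}$, and a relation $R^*$ with one extra position for each grid relation $R$.

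Our only constraint with equality is the key
$$\mathsf{Eq}(x,y)\wedge\mathsf{Eq}(x,y')\to y=y'.$$
For every relation $S$ and position $i$, we add the TGD $S(\vec x)\to\mathsf{Eq}(x_i,x_i)$. Together with the key, these make $\mathsf{Eq}$ the identity on the active domain. For each operation $f$, we add
$$\mathsf{Eq}(z,z)\wedge\bigwedge_i\mathsf{Eq}(x_i,x_i)\to\exists y\,G_f(\vec x,y),\qquad G_f(\vec x,y)\wedge G_f(\vec x,y')\to\mathsf{Eq}(y,y').$$

Every non-empty model is now an algebra. Any conjunction of equations between terms can be written as an existentially quantified conjunction of $G_f$-atoms and $\mathsf{Eq}$-atoms, using one variable per subterm. So each identity of $\mathcal E$ can be imposed by a TGD with body $\mathsf{Eq}(z,z)\wedge\bigwedge_i\mathsf{Eq}(x_i,x_i)$. Likewise, each of the following definitions can be imposed by two TGDs:
$$\begin{aligned}\mathsf{Le}(e,e')&\ \leftrightarrow\ e^2=e\ \wedge\ e'^2=e'\ \wedge\ ee'=e,\\ R^*(e,\vec x)&\ \leftrightarrow\ e^2=e\ \wedge\ \textstyle\bigwedge_i ex_i=x_i\ \wedge\ e\,\chi_R(\vec x)=e.\end{aligned}$$
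We add all these TGDs.

There are unbounded methods without input on $\mathsf{Le}$, $\mathsf{Item}^*$, $\mathsf{Fill}^*$, $\mathsf{Uses}^*$ and $\mathsf{Pat}^*$. The distinguished method is on the ternary relation $\mathsf{List}^*$, with the first two positions as inputs. The query states that $\mathsf{tw}=0$:
$$Q:=\exists x\ G_{\mathsf{tw}}(x)\wedge G_0(x).$$

*Proof of Theorem 3.1.* It remains to show that the spectrum of $Q$ is $K$, with the stated lower bound.

*Let $k\in K$.* The plan retrieves the five fully available relations. It calls the distinguished method on the projection of $\mathsf{Item}^*$ to its first two positions, and stores the result as $\mathsf{Sel}^*$.

The *slice* at $e$ is the instance with facts $R(\vec x)$ for the retrieved facts $R^*(e,\vec x)$. The plan returns true iff $\mathsf{Le}$ is non-empty and $\psi_k$ holds in the slice at every atom of the order $\mathsf{Le}$. This condition is first-order.

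On the empty instance, the plan and the query are both false. By Lemma 4.2, any other finite model is a product $F_1\times\cdots\times F_l$ of grid fields. The relation $\mathsf{Le}$ is the Boolean algebra of its idempotents, whose atoms are $e_1,\ldots,e_l$.

By definition, $R^*(e_i,\vec x)$ holds iff $\vec x$ vanishes outside coordinate $i$ and its $i$-th coordinates form an $R$-fact of $\mathsf{Inst}(F_i)$. So the slice at $e_i$ is a copy of the grid encoded by $F_i$, observed through a $k$-selection. By Lemma 3.3, the plan returns true iff $\mathsf{tw}=0$ in every factor, that is, iff $Q$ holds.

*Let $k\notin K$.* Fix $p\ge 1$ and put $n:=p+1$.

- If $k$ is finite, put $m:=k$ and let $\mathsf{Sel}$ keep the residues.
- If $k=\infty$, put $m:=n$ and $\mathsf{Sel}:=\mathsf{Item}$. This equals $\mathsf{List}$, because $\infty\notin K$.

In both cases, $(m,n)\in W$ and $\mathsf{Sel}$ is a $k$-selection.

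For $t\in\{0,1\}$, take a grid field encoding $\mathsf{Grid}(m,n,t)$, and let $J_t$ be the corresponding finite model of the constraints. Then $Q$ holds in $J_0$ but not in $J_1$. The only idempotents of a field are $0$ and $1$, so in $J_t$ we have
$$\mathsf{Le}=\{(0,0),(0,1),(1,1)\},\qquad R^*=\{(0,\ldots,0)\}\cup(\{1\}\times R).$$

Let the distinguished method return its only match on the binding $(0,0)$, and follow $\mathsf{Sel}$ on the bindings $(1,c)$. No other binding has a match, so this selection is valid. The strategy of Lemma 3.4 extends to the two traces by mapping $0$ to $0$ and $1$ to $1$.

Hence no sentence of $C^p_{\infty\omega}$ computes $Q$ from traces. As $p$ was arbitrary, no sentence of $C^\omega_{\infty\omega}$ does, and in particular there is no RA-plan. ∎

When $\infty\notin K$, the relations $\mathsf{List}^*$ and $\mathsf{Item}^*$ coincide on all finite models. The distinguished method then returns only tuples that the plan already has. It is useful solely because it omits some of them.

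## 5 Simplifying Result Bounds for Equality-Free Constraints

The key of Section 4 prevents an instance from holding several copies of a cell, for which the service could make different choices. We now show that no construction can do without equality.

**Theorem 5.1.** *Let $\mathsf{Sch}$ be a schema with equality-free FO constraints, whose methods are unbounded or result-bounded. Let $\mathsf{Sch}^-$ be obtained by replacing every result bound by a result lower bound of $1$. Then a CQ is finitely RA-answerable in $\mathsf{Sch}$ iff it is finitely RA-answerable in $\mathsf{Sch}^-$.*

An output that is valid for some result bound, or for no bound, is valid for result lower bound $1$. So a plan for $\mathsf{Sch}^-$ works for all values of the bounds. This proves the backward direction, and shows that the theorem has the following consequence.

**Corollary 5.2.** *Under equality-free FO constraints, every spectrum is $\emptyset$, $\{\infty\}$, or $\mathbb N_{>0}\cup\{\infty\}$.*

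For the forward direction, we clone values so that the choices of the service become useless. The difficulty is that the returned clones can be compared and used in further accesses, while the instance must remain finite.

**Skolem covers.** We work with non-empty structures that may have operations. A *cover* of $Y$ is a structure $X$ with a surjection $\pi:X\to Y$ that commutes with the operations and satisfies $R^X(\vec x)\Leftrightarrow R^Y(\pi\vec x)$ for every relation $R$. By induction on formulas, $X$ and $Y$ satisfy the same equality-free sentences.

Fix a finite relational signature with a relation $M$ of arity $r+s$, where $r,s\ge1$. A structure $A$ is *total* if it satisfies $\forall\vec x\,\exists\vec y\,M(\vec x,\vec y)$, with $|\vec x|=r$. A *Skolem cover* of $A$ is a finite cover expanded by $r$-ary operations $\vec f=(f_1,\ldots,f_s)$ that satisfy $\forall\vec x\,M(\vec x,\vec f(\vec x))$.

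**Proposition 5.3.** *For every FO sentence $\varphi$ over the signature with $\vec f$, there is $q$ such that any two finite total structures $A\equiv_q B$ have Skolem covers that agree on $\varphi$.*

Here $\varphi$ may use equality. We prove the proposition in two stages, whose proofs are in Appendix A. The first handles sentences without equality.

**Lemma 5.4.** *For every $n$, there is $q$ such that any two finite total structures $A\equiv_q B$ have Skolem covers that agree on all equality-free sentences of length at most $n$.*

The second makes equality useless, by passing to a further cover.

**Lemma 5.5.** *For every FO sentence $\varphi$ over the signature with $\vec f$, there is $n$ with the following property. Any two finite structures that agree on all equality-free sentences of length at most $n$ have finite covers that agree on $\varphi$.*

A finite cover of a Skolem cover is again a Skolem cover, so the two lemmas imply Proposition 5.3. We now apply it to plans.

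*Proof of Theorem 5.1.* Let $\mathsf{PL}$ finitely answer $Q$ in $\mathsf{Sch}$, with $d$ access commands. A bound on a method without output positions has no effect, so we treat such methods as unbounded. We may assume that some bounded method remains. Let $k$ be the largest bound.

Consider the plan $\mathsf{Crawl}$ that makes $d$ rounds of accesses. In each round, it calls every method on every binding formed from values received in earlier rounds. Let $I$ be a finite model of the constraints, and let $\sigma$ be valid for $\mathsf{Sch}^-$. We write $A(I,\sigma)$ for the instance whose relation $\mathsf{Out}_{\mathsf{mt}}$ holds everything that $\mathsf{Crawl}$ receives from $\mathsf{mt}$. It suffices to find $q$ such that
$$A(I,\sigma)\equiv_q A(I',\sigma')\quad\text{implies}\quad Q(I)=Q(I').\tag{$*$}$$
Indeed, there are finitely many $\equiv_q$-classes, and each is FO-definable. So we can then answer $Q$ by running $\mathsf{Crawl}$ and evaluating one FO sentence.

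If $A:=A(I,\sigma)$ is empty, then $\mathsf{PL}$ also receives no tuples on $I$, and its answer is a fixed truth value. Taking $q\ge1$, we may therefore assume that both instances in $(*)$ are non-empty. We view them as structures on their active domains.

*Defining $M$.* Let $r\ge1$ bound the number of inputs of every method, and let $s$ be the total number of output positions of bounded methods. For an $r$-tuple $\vec a$, let $\vec a_{\mathsf{mt}}$ be its prefix with one entry per input of $\mathsf{mt}$. Split $s$-tuples $\vec b$ into blocks $\vec b_{\mathsf{mt}}$, one per bounded method. Expand $A$ by
$$M(\vec a,\vec b)\ :\Leftrightarrow\bigwedge_{\mathsf{mt}\text{ bounded}}\Bigl(\bigl(\exists\vec y\ \mathsf{Out}_{\mathsf{mt}}(\vec a_{\mathsf{mt}},\vec y)\bigr)\to\mathsf{Out}_{\mathsf{mt}}(\vec a_{\mathsf{mt}},\vec b_{\mathsf{mt}})\Bigr).$$
This makes $A$ total.

*From a Skolem cover to a run.* Let $\pi:X\to A$ be any Skolem cover, and let $o\in X$. Define a map $\rho$ from
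$$\bigl(X\sqcup(\mathsf{Adom}(I)\setminus A)\bigr)\times[k]$$
onto $\mathsf{Adom}(I)$ by $\rho(x,i):=\pi(x)$ for $x\in X$, and $\rho(a,i):=a$ otherwise. Let $J$ contain all facts whose image under $\rho$ is in $I$. Then $J$ is a finite cover of $I$, so it satisfies the constraints and $Q(J)=Q(I)$.

We define an access selection on $J$ that is valid for $\mathsf{Sch}$. Consider a method $\mathsf{mt}$ with bound $k'$, and a binding with values in $X\times[k]$ whose first coordinates are $\vec x$. Suppose that $\mathsf{Out}_{\mathsf{mt}}$ has a tuple with input $\pi\vec x$. Let $(y_1,\ldots,y_l)$ be the $\mathsf{mt}$-block of $\vec f(\vec x,o,\ldots,o)$. We return the tuples whose output positions hold
$$\bigl((y_1,i),\ldots,(y_l,i)\bigr)\qquad\text{for }i\in[k'].$$
By the definition of $M$, these are $k'$ distinct matching tuples, so they form a valid output. All other accesses get an arbitrary valid output.

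*Describing the run.* We show by induction on $j$ that $\rho$ maps every value received by $\mathsf{PL}$ in its first $j$ access commands to a value received by $\mathsf{Crawl}$ in its first $j$ rounds.

Let $\vec z$ be a binding used in command $j+1$, with method $\mathsf{mt}$. By induction, $\vec z$ has values in $X\times[k]$, and $\mathsf{Crawl}$ calls $\mathsf{mt}$ on $\rho\vec z$ in round $j+1$. There are three cases.

- If $\mathsf{mt}$ is unbounded, it returns all tuples over $X\times[k]$ that extend $\vec z$ and have their image in $\mathsf{Out}_{\mathsf{mt}}$.
- If $\mathsf{mt}$ is bounded and $\mathsf{Out}_{\mathsf{mt}}$ has a tuple with input $\rho\vec z$, it returns the tuples specified above.
- Otherwise $\rho\vec z$ has no match in $I$, because $\sigma$ respects lower bound $1$. So the output is empty.

In each case, the image of the output is contained in $\sigma(\mathsf{mt},\rho\vec z)$. This completes the induction.

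These three cases describe every access of the run using only $X$ and $o$. Represent a table over $X\times[k]$ by a family of tables over $X$, indexed by tuples over $[k]$. By induction on the commands, each of these tables is defined in $X$ by an FO formula with parameter $o$, which depends only on $\mathsf{PL}$ and $\mathsf{Sch}$.

Let $\varphi_0(o)$ define the answer, and let $\varphi:=\forall o\,\varphi_0(o)$. As $\mathsf{PL}$ is correct on $J$, *every* Skolem cover $X$ of $A(I,\sigma)$ satisfies
$$X\models\varphi\quad\text{iff}\quad Q\text{ holds in }I.$$
Take $q$ from Proposition 5.3, and add the quantifier rank of the definition of $M$. Then $(*)$ holds. ∎

## 6 Summary and Conclusion

We have determined how the value of one result bound can affect RA-answerability of Boolean CQs on finite instances. Under equality-free constraints, the picture of [2] survives: the value is irrelevant, and truncation never helps. Under TGDs and one key, the values that allow a plan can form any $\Sigma^0_2$ set.

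The second result depends on plans treating values as opaque, as in [2]. A plan that can sort values can discard surplus tuples, and its spectra are upward closed. Our schemas are also large, and their TGDs are unguarded and recursive. We leave open whether a spectrum can fail to be upward closed under functional and inclusion dependencies, or under weakly acyclic TGDs with keys. Finally, our proof of Theorem 5.1 gives no bound on the size of the resulting plan.

## References

[1] S. Abiteboul, R. Hull, and V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[2] A. Amarilli and M. Benedikt. When can we answer queries using result-bounded data interfaces? In *PODS*, 2018. Extended version: arXiv:1706.07936.

[3] A. Amarilli and M. Benedikt. When can we answer queries using result-bounded data interfaces? *Logical Methods in Computer Science*, 18(2), 2022.

[4] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.

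[5] A. Atserias, A. Bulatov, and A. Dawar. Affine systems of equations and counting infinitary logic. *Theoretical Computer Science*, 410, 2009.

[6] M. Benedikt, J. Leblay, B. ten Cate, and E. Tsamoura. *Generating Plans from Proofs*. Morgan & Claypool, 2016.

[7] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[8] E. Casanovas, P. Dellunde, and R. Jansana. On elementary equivalence for equality-free logic. *Notre Dame Journal of Formal Logic*, 37, 1996.

[9] C. C. Chang and H. J. Keisler. *Model Theory*. North-Holland, third edition, 1990.

[10] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.

[11] R. Fagin. Probabilities on finite models. *Journal of Symbolic Logic*, 41, 1976.

[12] F. Gire and H. K. Hoang. An extension of fixpoint logic with a symmetry-based choice construct. *Information and Computation*, 144, 1998.

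[13] T. Gogacz and J. Marcinkowski. Red spider meets a rainworm: Conjunctive query finite determinacy is undecidable. In *PODS*, 2016.

[14] J. Haight. Difference covers which have small $k$-sums for any $k$. *Mathematika*, 20, 1973.

[15] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129, 1996.

[16] A. I. Mal'cev. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*. North-Holland, 1971.

[17] R. McKenzie. On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model. *Journal of Symbolic Logic*, 40, 1975.

[18] A. Nash, L. Segoufin, and V. Vianu. Views and queries: Determinacy and rewriting. *ACM Transactions on Database Systems*, 35(3), 2010.

[19] M. Otto. *Bounded Variable Logics and Counting*. Springer, 1997.

[20] M. Otto. Epsilon-logic is more expressive than first-order logic over finite structures. *Journal of Symbolic Logic*, 65(4), 2000.

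[21] M. Otto. Modal and guarded characterisation theorems over finite transition systems. *Annals of Pure and Applied Logic*, 130, 2004.

## A Proofs for Section 5: Simplifying Result Bounds for Equality-Free Constraints

### A.1 Proof of Lemma 5.4: Sentences without Equality

We choose the operations at random, one level at a time. Each random function goes from a new, large set to a set that is already fixed.

**Towers.** A *tower of height $h$* over $A$ consists of finite sets $Z_0=A,Z_1,\ldots,Z_h$, surjections $\mathrm{pr}:Z_{j+1}\to Z_j$, and maps $F_j:Z_{j+1}^r\to Z_j^s$ for $j<h$. It determines relations $M_j\subseteq Z_j^{r+s}$ by
$$M_0:=M,\qquad M_{j+1}(\vec x,\vec y)\ :\Leftrightarrow\ \mathrm{pr}(\vec y)=F_j(\vec x).$$
We require that $M_j(\mathrm{pr}(\vec x),F_j(\vec x))$ always holds. Note that every $M_j$ is total.

We view a tower as a relational structure on the disjoint union of the $Z_j$. It has predicates for the levels, the relations of $A$, the $M_j$, and the graphs of $\mathrm{pr}$ and the $F_j$.

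**Claim A.1.** *For all $h$ and $q$, there is $q'$ such that any two finite total structures $A\equiv_{q'}B$ have towers of height $h$ that are $\equiv_q$-equivalent.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. For the inductive step, take towers of height $h$ that are equivalent up to rank $q(1+sq^r)$. We extend each of them as follows.

Let $Z_{h+1}:=Z_h\times[L]$ for a large $L$, with $\mathrm{pr}$ the first projection. Choose each $F_h(\vec x)$ independently and uniformly among the tuples $\vec b$ satisfying $M_h(\mathrm{pr}(\vec x),\vec b)$.

A *request* consists of:

- a set $S\subseteq Z_{h+1}$ with $|S|<q$;
- a new symbol $*$, with a prescribed projection $\mathrm{pr}(*)\in Z_h$;
- for each $\vec x\in(S\cup\{*\})^r$ containing $*$, a tuple $\vec b_{\vec x}$ satisfying $M_h(\mathrm{pr}(\vec x),\vec b_{\vec x})$.

An element $x\notin S$ *meets* the request if it has the prescribed projection and $F_h$ takes all the prescribed values when $*$ is replaced by $x$.

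Each request has at least $L-q$ candidates $x$, and they involve disjoint sets of arguments of $F_h$. So they succeed independently, each with probability at least $|Z_h|^{-sq^r}$. The number of requests is polynomial in $L$. By a union bound, for large $L$ we can fix $F_h$ so that every request is met.

Duplicator now wins $q$ rounds on the extended towers, using an auxiliary game on the old towers. She answers moves on old elements through the auxiliary game, and repeated moves as before.

When Spoiler picks a fresh element $x$ of the top level, she plays $\mathrm{pr}(x)$ in the auxiliary game. She also plays every entry of $F_h(\vec x)$, for each tuple $\vec x$ of pebbled top-level elements that contains $x$. This takes at most $1+sq^r$ auxiliary moves. As $M_h$ is preserved, the answers form a request on the other side, and she picks an element that meets it.

All values of $\mathrm{pr}$ and $F_h$ on pebbled top-level elements are matched in the auxiliary game. Hence the graphs of these maps, and also $M_{h+1}$, are preserved. ∎

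**Closing the tower.** Given a tower of height $n$, write $x^{(j)}$ for the projection of $x\in Z_n$ to $Z_j$. Let $Y$ have universe $Z_n$, with relations pulled back from $A$. Let $\vec f(\vec x)$ be any tuple satisfying $M_n(\vec x,\vec f(\vec x))$.

By the definition of towers, $M_{j+1}(\vec x,\vec y)$ implies $M_j(\mathrm{pr}(\vec x),\mathrm{pr}(\vec y))$. So $M_j(\vec x^{(j)},\vec f(\vec x)^{(j)})$ holds for every $j\le n$. For $j=0$, this says that $Y$ is a Skolem cover. The other cases say that
$$\vec f(\vec x)^{(j)}=F_j(\vec x^{(j+1)})\qquad\text{for all }j<n.$$

Consequently, the projection to $A$ of any term of depth at most $n$ is obtained from its variables by composing $\mathrm{pr}$ and coordinates of the $F_j$. An equality-free atom depends only on these projections.

Thus every equality-free sentence of length at most $n$ about $Y$ translates into an FO sentence about the tower. The translation does not depend on $A$, and its quantifier rank is bounded in terms of $n$ and the signature. Claim A.1 concludes the proof. ∎

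### A.2 Proof of Lemma 5.5: Hiding Equality

We first remove short cycles from the operations, and then replace elements by truncated terms. We compare the resulting covers in an ultraproduct.

**Removing short cycles.** Call $y$ a *child* of $y'$ if $y'=f_i(\vec y)$ for some $i$ and some tuple $\vec y$ containing $y$. A structure is *$n$-acyclic* if the child relation has no directed cycle of length at most $n$. We use the following result.

**Theorem A.2** ([4, Theorem 4.4])**.** *For all $n,r\ge1$, there is a finite non-empty digraph $H$ with no directed cycle of length at most $n$, in which every set of at most $r$ vertices has a common in-neighbor.*

Let $\kappa:H^r\to H$ choose a common in-neighbor of its arguments. Given a finite structure $Y$, equip $Y\times H$ with the operations $(f_i,\kappa)$ and the relations pulled back from $Y$. This is an $n$-acyclic finite cover of $Y$.

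**Truncated terms.** Given a finite structure $Y$ and $n\ge1$, define
$$X_0:=Y,\qquad X_{j+1}:=([s]\times X_j^r)\ \sqcup\ (Y\times[n]^{j+1}).$$
An element $(i,\vec x)$ of the first kind is *composite*. We write it $\langle\vec x\rangle_i$, and call $i$ its *index* and $\vec x$ its *components*. Elements of the second kind are *leaves*.

The *truncation* $\mathrm{tr}:X_{j+1}\to X_j$ deletes the last entry of a leaf. It maps $\langle\vec x\rangle_i$ to $\langle\mathrm{tr}\,\vec x\rangle_i$ if $j\ge1$, and to $f_i^Y(\vec x)$ if $j=0$. By induction on $j$, every element of $X_j$ has at least $n$ preimages.

The *value* $\mathrm{val}(x)\in Y$ is obtained by truncating $x$ down to $X_0$. It satisfies $\mathrm{val}\langle\vec x\rangle_i=f_i^Y(\mathrm{val}\,\vec x)$.

The *$n$-unfolding* of $Y$ has universe $X_n$, operations $f_i(\vec x):=\langle\mathrm{tr}\,\vec x\rangle_i$, and relations pulled back along $\mathrm{val}$. It is a finite cover of $Y$.

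**Passing to the limit.** Suppose that the lemma fails for $\varphi$. For every $n$, there are then finite structures $Y_n,Y'_n$ that agree on equality-free sentences of length at most $n$, but have no finite covers that agree on $\varphi$. Replacing them by covers, we may assume that they are $n$-acyclic.

From $Y_n$, form a many-sorted structure with sorts $Y_n$ and $S_j:=X_{n-j}$ for $j\in\mathbb N$. It has the structure of $Y_n$, the maps $\mathrm{tr}$ and $\mathrm{val}$, the constructors $\langle\cdot\rangle_i$, and predicates for the leaves. Each sort or symbol is undefined for only finitely many $n$, and there we interpret it arbitrarily.

Let $\mathcal X$ be the ultraproduct of these structures over a non-principal ultrafilter on $\mathbb N$, with sorts $Y,S_0,S_1,\ldots$. Define $\mathcal X'$ in the same way from the $Y'_n$. We use two standard facts [9]. An FO sentence holds in the ultraproduct iff it holds in almost all factors (Łoś's theorem). Further, as the language is countable, both ultraproducts are $\aleph_1$-saturated.

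The structures $Y$ and $Y'$ satisfy the same equality-free sentences. The structures on $S_0$ and $S'_0$ are the ultraproducts of the unfoldings, so they disagree on $\varphi$. We reach a contradiction by showing that they are elementarily equivalent.

Call the elements of the sorts $S_j$ *nodes*. Łoś's theorem gives the following properties, on both sides.

- **(P1)** Each node of $S_j$ is either a leaf, or is $\langle\vec x\rangle_i$ for a unique $i$ and $\vec x\in S_{j+1}^r$, but not both. Truncation preserves leaves and values, and commutes with the constructors. Also, $\mathrm{val}\langle\vec x\rangle_i=f_i(\mathrm{val}\,\vec x)$.
- **(P2)** Each node of $S_{j+1}$ has infinitely many preimages under $\mathrm{tr}$.
- **(P3)** The child relation of $Y$ has no cycle.

Group the nodes into *classes*, two nodes being in the same class if they have a common iterated truncation. By (P1), all nodes of a class have the same value. Either they are all leaves, or they are all composite, with the same index and the same tuple of *component classes*. Conversely, the index and the component classes determine a composite class. By (P3), the component relation on classes has no cycle. We also have:

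- **(P4)** For every $y\in Y$, there are uncountably many leaf classes with value $y$.

Indeed, in an $n$-unfolding, the leaves $(y,a,1,\ldots,1)$ for $a\in[n]$ have distinct truncations down to $X_1$, and the ultraproduct of the sets $[n]$ is uncountable.

**Back and forth.** A set of nodes is *closed* if it is closed under truncation, constructors, and taking components. Let $C$ be a countable closed set of nodes of $\mathcal X$. A sort-preserving map $h$ from $C$ to the nodes of $\mathcal X'$ is *good* if:

1. it is injective, maps leaves to leaves, and commutes with truncation and constructors;
2. for all $\vec x$ in $C$ and all equality-free $\xi$, we have $Y\models\xi(\mathrm{val}\,\vec x)$ iff $Y'\models\xi(\mathrm{val}\,h(\vec x))$.

The empty map is good. By (P1), the image of a good map is closed and its inverse is good. A good map restricts to an isomorphism between substructures of $S_0$ and $S'_0$. So, by symmetry, the following claim yields a back-and-forth system and completes the proof.

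**Claim A.3.** *For every good map $h$ with domain $C$ and every node $x$ of $\mathcal X$, the map $h$ extends to a good map on the closure $D$ of $C\cup\{x\}$.*

*Proof.* The set $D$ is countable. The requirements on the extension form a set of formulas with one variable per node of $D$, and with parameters in $h(C)$. By saturation, it suffices to satisfy any finite set of these requirements. Let $E\subseteq D$ be the finite set of nodes that they mention. We construct a suitable map $g$ on $E$.

*Old and new classes.* A class is *old* if it meets $C$, or meets $h(C)$ in the case of $\mathcal X'$. Otherwise it is *new*. The map $h$ induces a bijection between old classes, which respects leaves, indices and components.

A composite class is old iff all its component classes are old. One direction holds because $C$ is closed under components. For the other, truncate representatives in $C$ to a common sort $S_j$ with $j\ge1$, and apply the constructor. The same argument applies to $h(C)$.

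*Inner and outer classes.* A class is *inner* if it is composite and meets $E$. Obtain $E^+$ from $E$ by repeatedly adding the components of nodes that lie in inner classes. There are finitely many inner classes and no cycle among them, so $E^+$ is finite. The other classes that meet $E^+$ are *outer*. Every node of $E^+$ is built by constructors from nodes of $E^+$ in outer classes.

*Choosing values.* By (P1), the value of each node of $E$ is a term in the values of the outer classes. Substitute these terms in the finitely many equality-free formulas that must be preserved, and take their conjunction. We obtain an equality-free formula $\xi(\vec u,\vec w)$. It holds in $Y$ when $\vec u$ and $\vec w$ are the values of the new and old outer classes, respectively.

The formula $\exists\vec u\,\xi$ is equality-free, and $h$ is good. So it holds in $Y'$ of the values of the $h$-images of the old outer classes. Fix witnesses $y'_\Gamma$, one for each new outer class $\Gamma$.

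*Defining $g$.* For each outer class $\Gamma$, choose a common iterated truncation $z_\Gamma$ of the nodes of $\Gamma\cap E^+$. If $\Gamma$ is old, choose it in $C$. The truncation paths from these nodes to $z_\Gamma$ form a finite tree with root $z_\Gamma$. We start defining $g$ on this tree as follows.

- If $\Gamma$ is old, let $g$ agree with $h$ on the nodes of the tree that are in $C$. They form a subtree containing the root.
- If $\Gamma$ is new, send $z_\Gamma$ to a node of the same sort in a new leaf class with value $y'_\Gamma$. Use different classes for different $\Gamma$. This is possible by (P4), since only countably many classes are old.

By (P2), we can extend $g$ to the whole tree, injectively and commuting with $\mathrm{tr}$. On the nodes of $E^+$ in inner classes, set $g\langle\vec x\rangle_i:=\langle g(\vec x)\rangle_i$ recursively.

*Verification.* For every class $\Gamma$ meeting $E^+$, we claim that:

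- **(a)** $g$ maps $\Gamma\cap E^+$ into a single class $g(\Gamma)$, which is $h(\Gamma)$ if $\Gamma$ is old, and is new otherwise;
- **(b)** $g$ agrees with $h$ on $\Gamma\cap E^+\cap C$;
- **(c)** $g$ is injective on $\Gamma\cap E^+$, and $g(\mathrm{tr}\,z)=\mathrm{tr}\,g(z)$ whenever $z$ and $\mathrm{tr}\,z$ both lie in this set.

For outer classes, this holds by construction. For an inner class, we use induction along the component relation, noting that the components of all its nodes in $E^+$ are again in $E^+$. Part (a) follows because a composite class is determined by its index and component classes, and is old iff they all are. Part (b) follows because $C$ is closed under components and $h$ commutes with constructors. Part (c) follows from (P1).

Next, distinct classes have distinct images. By (a), we need only compare two new classes. New outer classes go to distinct leaf classes, while inner classes go to composite classes. If two inner classes have the same image, then they have the same index, and their corresponding component classes have the same images. By induction, these component classes coincide, so the two classes do too. With (c), this shows that $g$ is injective on $E^+$.

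It remains to check the other requirements on $E$. Agreement with $h$ is (b), and commutation with truncation is (c). Every composite node of $E$ lies in an inner class, so its constructor equation holds by definition. Every leaf of $E$ lies in an outer class that is sent to a leaf class. Finally, the values of the images are given by the same terms as before, now applied to the values of the images of the outer classes. So the equality-free requirements hold by the choice of the $y'_\Gamma$. ∎

Thus $S_0$ and $S'_0$ are elementarily equivalent, although they disagree on $\varphi$. This contradiction proves Lemma 5.5. ∎
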